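# A short convergence proof for the long-step shrinking-neighborhood algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The long-step shrinking-neighborhood algorithm of González-Lima, Tapia, and Potra computes the analytic center of the solution set of a linear program from a strictly feasible point. Their convergence theorem states that a subsequence of the iterates tends to this center, provided that the neighborhoods shrink to zero, the fraction-to-the-boundary parameters stay away from zero, and the iterates satisfy a centrality assumption. We give a short, self-contained proof under the same hypotheses. The estimate behind it also yields the polynomial bounds for their modified algorithm, with the exact line search taken over steps in $[0,1]$. Finally, we show that the centrality assumption can be dropped if the fraction-to-the-boundary parameters also stay away from one during each centering phase.

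## 1 Introduction

When a linear program has many solutions, some applications call for one that lies well inside the solution set (see Charnes, Cooper, and Thrall [2]). The analytic center is the natural candidate. This work concerns the proof that a particular primal-dual interior-point method finds it.

McLinden [9] and Megiddo [10] showed that the central path ends at the analytic center. A method in the framework of Kojima, Mizuno, and Yoshise [8] follows this path only approximately, so the limit of its iterates requires separate study. Zhang and Tapia [15] proved that asymptotic centrality and a vanishing duality gap suffice for convergence to the center. Gonzaga and Tapia [7] established this convergence for the predictor-corrector method of Mizuno, Todd, and Ye [11], and Bonnans and Gonzaga [1] treated a wider class of methods that stay near the path.

González-Lima, Tapia, and Potra [6] proposed the long-step shrinking-neighborhood (LSSN) algorithm, which may leave the path and then returns to it by damped Newton steps with backtracking. The choice of proximity measure in such methods was later examined by González-Lima and Roos [5].

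The main result of [6], its Theorem 4.1, is the convergence of a subsequence of the LSSN iterates to the analytic center. The proof there, which is the only one we know, has five ingredients:

- an induction on auxiliary centering parameters;
- a bound on the Newton directions, obtained from the inverse Jacobian and a theorem of Tapia, Zhang, and Ye [13];
- a step-length bound of Zhang, Tapia, and Dennis [16];
- the general convergence theory of backtracking methods [3];
- the Zhang–Tapia criterion [15].

In this work we prove the same theorem without the first four ingredients, and we include a proof of the fifth. The point is that one explicit step length is both feasible and acceptable to the line search, so the distance to the central path contracts geometrically. The only outside result we use is the existence of a strictly complementary solution, which is already needed to define the center.

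The tools are classical. The bound on the second-order term of a Newton step comes from [8, 11]. The closest earlier argument is Section 5 of [6], where that bound is applied to a different algorithm with an exact line search. We observe that it also governs the backtracking of the original algorithm. Our proof of the Zhang–Tapia criterion is the usual argument for the limit of the central path (see [12, 14]).

The paper is arranged as follows. Section 2 fixes notation, and Section 3 presents the criterion and the algorithm. Section 4 proves the convergence theorem. The next two sections are supplements, on which that proof does not depend. Section 5 derives the complexity bounds of [6] for the modified algorithm with steps in $[0,1]$. Section 6 replaces the centrality assumption by an upper bound on the step parameters. Section 7 contains concluding remarks.

## 2 Preliminaries and Notation

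Let $A\in\mathbf R^{m\times n}$ have rank $m$, and consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0 .$$

We write $w=(x,y,z)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e=(1,\dots,1)^T$. Norms are Euclidean and logarithms are natural. The feasible set and the solution set are

$$\mathcal F=\{w: Ax=b,\ A^Ty+z=c,\ x\ge0,\ z\ge0\},\qquad \mathcal S=\{w\in\mathcal F: x^Tz=0\}.$$

As in [6], the set $\mathcal F^+=\{w\in\mathcal F: x>0,\ z>0\}$ is assumed to be nonempty.

For $w,w'\in\mathcal F$, the vector $x-x'$ lies in the null space of $A$ and $z-z'$ lies in the range of $A^T$. They are therefore orthogonal, which means that

$$x^Tz'+(x')^Tz=x^Tz+(x')^Tz'. \tag{1}$$

Fix $w'\in\mathcal F^+$ in (1), and note that $z$ determines $y$. It follows that each set $\{w\in\mathcal F:x^Tz\le C\}$ is compact.

By the Goldman–Tucker theorem [4], $\{1,\dots,n\}$ has a partition $B\cup N$ such that $x_N=0$ and $z_B=0$ throughout $\mathcal S$, while $x_B>0$ and $z_N>0$ at some point of $\mathcal S$. Put $s_i(w)=x_i$ for $i\in B$ and $s_i(w)=z_i$ for $i\in N$. A point of $\mathcal S$ is determined by the vector $s(w)$. The *analytic center* $w^*$ is the maximizer of

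$$\psi(w)=\prod_{i=1}^n s_i(w)$$

over $\mathcal S$. In particular, $s(w^*)>0$.

Given $w\in\mathcal F^+$ and a target $\mu>0$, let

$$v=\frac{Xz}{\mu},\qquad \bar v=\frac{e^Tv}{n}=\frac{x^Tz}{n\mu},\qquad \rho=\|v-e\|.$$

The Newton direction $\Delta w$ is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=0,\qquad Z\Delta x+X\Delta z=\mu e-Xz. \tag{2}$$

Let $w(\theta)=w+\theta\Delta w$, and let $v(\theta)$, $\bar v(\theta)$, $\rho(\theta)$ be the corresponding quantities for the same $\mu$. The step to the boundary is $\hat\alpha=\sup\{\theta:w(\theta)\in\mathcal F\}$.

Put $h_i=\Delta x_i\Delta z_i/\mu$. The first two equations in (2) give $e^Th=0$, and then the third gives

$$v(\theta)=(1-\theta)v+\theta e+\theta^2h,\qquad \bar v(\theta)=(1-\theta)\bar v+\theta. \tag{3}$$

## 3 Algorithm

The algorithm is built around the following criterion.

**Lemma 3.1 (Zhang–Tapia [15])** *Let $w^j\in\mathcal F^+$ and $\mu_j>0$. If $\mu_j\to0$ and $v^j=X^jz^j/\mu_j\to e$, then $w^j\to w^*$.*

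**Proof.** The gaps $(x^j)^Tz^j=\mu_je^Tv^j$ tend to zero, so the sequence is bounded and its limit points lie in $\mathcal S$. Let $\tilde w$ be one of them, and put $t_i^j=s_i(w^*)/s_i(w^j)>0$. Identity (1) for $w^j$ and $w^*$, divided by $\mu_j$, reads

$$\sum_{i=1}^n v_i^jt_i^j=\sum_{i=1}^n v_i^j .$$

Since $v^j\to e$, the $t_i^j$ are bounded. Hence $s(\tilde w)>0$, and the numbers $t_i=s_i(w^*)/s_i(\tilde w)$ have arithmetic mean $1$. Their product is $\psi(w^*)/\psi(\tilde w)\ge1$. By the equality case of the arithmetic-geometric mean inequality, every $t_i$ equals $1$. Thus $\tilde w=w^*$. $\square$

We state Algorithm 3.1 of [6] with its iterations grouped into rounds. On $\mathcal F$ its merit function is $\rho^2$. By (3), the derivative of $\rho(\theta)^2$ at $0$ is $-2\rho^2$, so its Armijo test is

$$\rho(\alpha)^2\le(1-2\eta\alpha)\rho^2. \tag{4}$$

**Algorithm 3.1 (LSSN)** *The data are $w^0\in\mathcal F^+$, $\sigma\in(0,1)$, $\eta\in(0,1/2)$, $0<l<u<1$, and tolerances $1>\beta_0\ge\beta_1\ge\dots>0$. Start from $w=w^0$. Round $j=0,1,2,\dots$ consists of the following steps.*

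**(1)** Set $\mu=\mu_j=\sigma x^Tz/n$.

**(2)** While $\rho>\beta_j$, take a *centering step*:

- **(2.1)** Compute $\Delta w$, choose $\tau^k\in(0,1)$, and set $\alpha=\min(1,\tau^k\hat\alpha)$.
- **(2.2)** While test (4) fails, multiply $\alpha$ by a factor from $[l,u]$.
- **(2.3)** Replace $w$ by $w(\alpha)$.

**(3)** Record $\hat w^j=w$.

**(4)** Take a *long step*: reset $\mu=\sigma x^Tz/n$, and perform (2.1) and (2.3).

The index $k$ counts Newton steps of both kinds, and $w^k$ denotes the iterate after $k$ of them. All iterates are strictly feasible, and the recorded points $\hat w^j$ form a subsequence of $\{w^k\}$. In [6] the tolerance carries the index $k$ but is constant within a round, so we index it by the round.

## 4 Convergence Properties

To apply Lemma 3.1 to the recorded points, we must show that every round ends and that $\mu_j\to0$. The first proposition controls $\mu_j$, and the two lemmas after it show that the rounds end.

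**Proposition 4.1** *Throughout Algorithm 3.1 we have $\bar v\ge1$. If round $j$ ends, then $\mu_{j+1}\le\sigma(1+\beta_j)\mu_j$.*

**Proof.** Whenever $\mu$ is set, $\bar v=1/\sigma>1$. By (3), a step of length at most $1$ moves $\bar v$ into $[1,\bar v]$. So $\bar v\ge1$ persists, and no step increases the gap $x^Tz$. At $\hat w^j$ every $v_i$ is at most $1+\beta_j$. Round $j+1$ therefore starts with $x^Tz/n\le(1+\beta_j)\mu_j$. $\square$

The next lemma is the one estimate on which the analysis rests.

**Lemma 4.1** *Let $w\in\mathcal F^+$ and $\mu>0$, and suppose that $v\ge\gamma e$ for some $\gamma>0$. Put $\theta^*=\gamma/(\gamma+\rho)$. Then $\hat\alpha>\theta^*$, $\|h\|\le\rho^2/(2\gamma)$, and*

$$\rho(\theta)^2\le(1-\theta)\rho^2\qquad\text{for }0\le\theta\le\theta^*. \tag{5}$$

**Proof.** Let $p_i=\Delta x_i/x_i$ and $q_i=\Delta z_i/z_i$. By (2),

$$v_i(p_i+q_i)=1-v_i,\qquad h_i=v_ip_iq_i. \tag{6}$$

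Since $e^Th=0$,

$$\sum_i v_i(p_i^2+q_i^2)=\sum_i v_i(p_i+q_i)^2=\sum_i\frac{(1-v_i)^2}{v_i}\le\frac{\rho^2}{\gamma}.$$

Hence $|p_i|,|q_i|\le\rho/\gamma<1/\theta^*$, which gives $\hat\alpha>\theta^*$. Also $\|h\|\le\sum_iv_i|p_iq_i|\le\rho^2/(2\gamma)$.

The condition $\theta\le\theta^*$ means that $\theta\rho/\gamma\le1-\theta$. So (3) gives

$$\rho(\theta)\le(1-\theta)\rho+\frac{\theta^2\rho^2}{2\gamma}\le(1-\theta)\Big(1+\frac\theta2\Big)\rho .$$

Squaring and using $(1-\theta)(1+\theta/2)^2=1-\frac34\theta^2-\frac14\theta^3\le1$, we obtain (5). $\square$

**Lemma 4.2** *The backtracking in (2.2) always terminates. If there are $\tau,\gamma\in(0,1)$ such that $\tau^k\ge\tau$ and $v\ge\gamma e$ at all centering steps of a round, then that round ends.*

**Proof.** At any iterate, Lemma 4.1 applies with any positive $\gamma\le\min_iv_i$. Since $2\eta<1$, inequality (5) shows that every $\alpha\le\theta^*$ passes test (4). As $u<1$, the backtracking terminates.

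Now take $\tau$ and $\gamma$ as in the statement. The first trial step is at least $\tau\theta^*$. Each later trial is at least $l$ times a rejected one, and so exceeds $l\theta^*$. The accepted step thus satisfies $\alpha\ge\min(\tau,l)\,\theta^*$.

By (4), $\rho$ never exceeds its value $\rho_0$ at the start of the round. Therefore each centering step multiplies $\rho^2$ by at most

$$1-2\eta\min(\tau,l)\frac{\gamma}{\gamma+\rho_0}<1,$$

and $\rho\le\beta_j$ is reached after finitely many steps. $\square$

We can now prove the main theorem of [6].

**Theorem 4.1 (González-Lima–Tapia–Potra [6, Theorem 4.1])** *Let Algorithm 3.1 be run with parameters satisfying*

*(c1) $\tau^k\ge\tau$ for all $k$, where $\tau\in(0,1)$;*

*(c2) $\beta_j\to0$.*

*Assume that, for some $\gamma\in(0,1)$,*

*(a1) $\min_i x_i^kz_i^k\ge\gamma\,(x^k)^Tz^k/n$ for all $k$.*

*Then every round ends, and the subsequence $\{\hat w^j\}$ of the iterates converges to the analytic center $w^*$.*

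**Proof.** By (a1) and Proposition 4.1, $v\ge\gamma\bar ve\ge\gamma e$ at every iterate. So every round ends, by Lemma 4.2. By Proposition 4.1 and (c2), $\limsup\mu_{j+1}/\mu_j\le\sigma<1$, and hence $\mu_j\to0$. Finally, $\|\hat X^j\hat z^j/\mu_j-e\|\le\beta_j\to0$. Lemma 3.1 now gives $\hat w^j\to w^*$. $\square$

## 5 Complexity Bound

The modified algorithm of [6] enforces (a1) by means of an exact line search in

$$\mathcal F_\gamma=\{w\in\mathcal F^+:\ \min_ix_iz_i\ge\gamma\,x^Tz/n\}.$$

We show that Lemma 4.1 also gives its complexity. A single potential function replaces the four cases and the two-phase count in [6, Lemmas 5.5 and 5.6].

**Algorithm 5.1 (Modified LSSN)** *Let $0<\gamma\le2-\sqrt2$ and $w^0\in\mathcal F_\gamma$. Run Algorithm 3.1 without the long step. In each centering step, replace $w$ by $w(\bar\theta)$, where $\bar\theta$ minimizes $\rho(\theta)$ subject to $0\le\theta\le1$ and $w(\theta)\in\mathcal F_\gamma$.*

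As in Proposition 4.1, $\bar v\ge1$ throughout. This also makes the set of admissible $\theta$ compact, so $\bar\theta$ exists.

The range of $\theta$ is left unspecified in [6]. The analysis there uses $\bar v\ge1$ at every iterate, since this is a hypothesis of its Lemmas 5.4 and 5.5, and the restriction to $[0,1]$ guarantees it. The proofs below apply unchanged to any run of an unrestricted search along which $\bar v\ge1$. We make no claim about other runs.

**Lemma 5.1** *If round $j$ of Algorithm 5.1 starts with $\rho\le R$, where $R\ge1$, then it has at most $7R^2/\gamma+2\log(1/\beta_j)$ steps.*

**Proof.** At each iterate $v\ge\gamma\bar ve\ge\gamma e$, so Lemma 4.1 applies. Put

$$g=\frac{\rho+2\rho^2}{\gamma},\qquad\theta=\frac1{1+g}.$$

Then $\theta\le\theta^*<\hat\alpha$ and $\theta\|h\|\le1/4<1-\gamma$. By (3),

$$v_i(\theta)-\gamma\bar v(\theta)=(1-\theta)(v_i-\gamma\bar v)+\theta(1-\gamma+\theta h_i)\ge0,$$

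so $w(\theta)\in\mathcal F_\gamma$.

The line search does at least as well as this $\theta$. By (5), it multiplies $\rho$ by at most $1-\theta/2$, and therefore it also multiplies $g$ by at most $1-\theta/2$. Consequently each step decreases

$$\Phi=g+\log\rho$$

by at least $\theta g/2+\theta/2=1/2$.

Initially $\Phi\le3R^2/\gamma+\log R$, and a step is taken only when $\Phi>\log\beta_j$. The number of steps is thus at most $1+6R^2/\gamma+2\log R+2\log(1/\beta_j)$. Since $1+2\log R\le R^2$, the bound follows. $\square$

**Theorem 5.1 (cf. [6, Theorem 5.2])** *Consider Algorithm 5.1, whose steps lie in $[0,1]$, and suppose that $\lambda=\sigma(1+\beta_0)<1$. Let $\epsilon>0$ be such that $\Lambda=\log((x^0)^Tz^0/\epsilon)\ge2$.*

*(i) The gap is at most $\epsilon$ after $K=\lceil\Lambda/\log(1/\lambda)\rceil=O(\Lambda)$ rounds.*

*(ii) If $\beta_j=(\beta_0)^j$ for $j\ge1$, these rounds take $O\big(n^2/\gamma+(n/\gamma+\Lambda)\Lambda\big)$ Newton steps.*

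*(iii) If $\beta_j=1/(2(j+1))$, they take $O\big(n^2/\gamma+(n/\gamma+\log\Lambda)\Lambda\big)$ Newton steps.*

*The implied constants depend only on $\sigma$ and $\beta_0$. In cases (ii) and (iii), $\hat w^j\to w^*$.*

**Proof.** Every round ends, by Lemma 5.1. Round $j$ starts with gap $n\mu_j/\sigma$ and ends with gap at most $(1+\beta_j)n\mu_j$. It therefore multiplies the gap by at most $\lambda$. This proves (i), and Lemma 3.1 gives the last assertion.

At the start of a round $e^Tv=n/\sigma\ge n$, so $\rho^2=\|v\|^2-2e^Tv+n\le\|v\|^2$. In round $0$ we may thus take $R=e^Tv=n/\sigma$. At the start of a round $j\ge1$, the preceding stopping test and $\bar v\ge1$ give

$$x_iz_i\le2\mu_{j-1}\le2x^Tz/n=2\mu_j/\sigma,$$

so we may take $R=2\sqrt n/\sigma$. By Lemma 5.1, the first $K$ rounds take at most

$$\frac{7n^2+28nK}{\sigma^2\gamma}+2\sum_{j=0}^{K-1}\log\frac1{\beta_j}$$

steps. The sum is $O(K^2)$ in case (ii) and at most $K\log(2K)$ in case (iii). $\square$

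## 6 The Centrality Assumption

Assumption (a1) concerns the iterates, and Algorithm 3.1 does nothing to enforce it. In this section we replace it by a condition on the parameters. The idea is that, since $e^Th=0$, the second-order term can take from the small products $x_iz_i$ only what it gives to the others, and that amount is bounded.

**Theorem 6.1** *Let Algorithm 3.1 be run with parameters satisfying (c1), (c2), and*

*(c3) for each round there is a $\bar\tau<1$ such that $\tau^k\le\bar\tau$ at all its centering steps.*

*Then the conclusion of Theorem 4.1 holds without assumption (a1).*

**Proof.** In Theorem 4.1, (a1) served only to show that the rounds end. Suppose that round $j$ does not end, and number its steps $k=0,1,\dots$. Test (4) gives $\beta_j^2<\rho_{k+1}^2\le(1-2\eta\alpha^k)\rho_k^2$ for all $k$, so $\alpha^k\to0$.

By Lemma 4.2, $\liminf_kv_i^k=0$ for some $i$. Choose a set $J\subseteq\{1,\dots,n\}$, maximal under inclusion, for which the positive numbers $a_k=\sum_{i\in J}v_i^k$ satisfy $\liminf a_k=0$. Then $J\neq\emptyset$. By maximality, there is a $\delta>0$ such that

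$$a_k+v_i^k\ge2\delta\qquad\text{for all }k\text{ and all }i\notin J.$$

Infinitely many $k$ satisfy $a_{k+1}<\min(a_0,\dots,a_k)$, and $a_{k+1}\to0$ along them. We consider only these $k$. By (c3), a step multiplies each $x_i$ and each $z_i$ by at least $1-\bar\tau$. Hence $a_k\le a_{k+1}/(1-\bar\tau)^2\to0$ as well, and eventually $v_i^k\ge\delta$ for all $i\notin J$.

From (6) and $4p_iq_i\le(p_i+q_i)^2$ we have $h_i\le(1-v_i)^2/(4v_i)$. Therefore, eventually,

$$\sum_{i\in J}h_i^k=-\sum_{i\notin J}h_i^k\ge-\frac{\rho_0^2}{4\delta}.$$

Summing the first identity in (3) over $J$ now gives

$$a_{k+1}-a_k\ge\alpha^k\Big(|J|-a_k-\frac{\alpha^k\rho_0^2}{4\delta}\Big)>0$$

for all large $k$ under consideration. This contradicts $a_{k+1}<a_k$. $\square$

Conditions (c1) and (c3) hold for any constant $\tau^k\in(0,1)$. They also hold for the rule $\tau^k=1-\min\{0.05,\,0.05\,(x^k)^Tz^k\}$ used in the experiments of [6], because $x^Tz\ge n\mu_j$ during the centering steps of round $j$.

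## 7 Conclusions

The convergence theorem for the LSSN algorithm follows from two uses of primal-dual orthogonality. Applied to the Newton direction, it shows that the step $\gamma/(\gamma+\rho)$ is feasible and passes the line search, so every round ends. Applied to an iterate and the analytic center, it identifies the limit through the arithmetic-geometric mean inequality.

The same step estimate gives the polynomial bounds for the modified algorithm with steps in $[0,1]$. Under (c3), convergence also holds without the centrality assumption. All of these results require a strictly feasible starting point and, as in [6], concern the subsequence of recorded iterates. We have not determined whether (a1) and (c3) can both be omitted.
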